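# Reducing an Undirected Social Network to Its Specific Users and Polynomially Many Auxiliary Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Influence on specific users cannot be computed from the subgraph they induce, because it also travels through other users. We ask how many other nodes are really needed. We prove that every undirected independent cascade network with $q$ designated users can be replaced by one of size $(q/\varepsilon)^{O(1)}$, however large the original is. For all seed sets and immune sets among the designated users, the replacement preserves each designated user's influence probability within an additive $\varepsilon$. If only polynomially many seed sets matter and nobody is immune, size $q(\log q/\varepsilon)^{O(1)}$ suffices. Both networks can be found in randomized polynomial time, for arbitrary edge probabilities. The exponents are very large absolute constants. For directed networks, we obtain polynomial size under a weaker guarantee that also allows a small scaling of the probabilities.

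**Index Terms**—Graph algorithms, influence maximization, independent cascade model, percolation, vertex sparsification

## 1 Introduction

A marketing campaign often concerns a small part of a large social network. Lee and Chung [1] model this situation by the influence maximization (IMAX) query, which names a set of targets and asks for seeds that influence many of them under the independent cascade (IC) model. They consider solving such a query on a graph that contains only the targets, and reject the idea because non-targets carry influence too. Their own method keeps local regions around the targets and a few independent paths between pairs of users. Its accuracy rests on the observation that real cascades tend to be short.

This leaves a basic question. *Can the rest of the network be replaced by a small IC network that acts on the specific users in almost the same way?* Such a network could be given to any existing algorithm. Its existence would also mean that a huge hidden population cannot produce behavior much more complicated than a small one can.

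For electrical networks, an exact replacement is obtained by eliminating nodes one at a time. For cascades this already fails on a star with three leaves (Section 5). The hard cases are networks near a phase transition, where influence uses long, entangled paths and a tiny change in the probabilities can change the outcome completely. A table of simulations can record their behavior, but a table is not a network with independent edges. Compactness shows that some size depending only on $q$ and $\varepsilon$ suffices, but it gives no computable bound.

We answer the question for undirected networks with a simple algorithm. It repeatedly picks an edge that rarely matters and decides its state by a coin toss. Every influence probability then moves as a martingale. With $j$ undecided edges, the classical bound gives steps of order $j^{-1/2}$, whose squares just fail to be summable. We prove that undirected networks always offer steps that are smaller by a power of $j$.

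*Our contributions.* Let $U$ be a set of $q$ designated users containing the targets and the candidate seeds.

- For every undirected network, we construct a network of size $(q/\varepsilon)^{O(1)}$ that preserves, within $\varepsilon$, all influence probabilities whose seeds, immune users and target lie in $U$. IMAX queries inside $U$ can therefore be solved on a network whose size does not depend on the original one.
- For polynomially many prescribed seed sets in $U$ and no immune users, we reduce the size to $q(\log q/\varepsilon)^{O(1)}$. This covers all pairwise connection probabilities in $U$.
- We show that the connection laws of $q$ nodes, taken over all finite undirected networks, can be listed by an algorithm to any accuracy in total variation.
- For directed networks, we prove a polynomial bound that allows a small scaling of the probabilities. It gives the unscaled guarantee for all but a small fraction of transmission intensities.

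Section 2 reviews related works. Section 3 defines the problem and states the results, and Section 4 gives the algorithms and proofs. Section 5 gives lower bounds, and Section 6 concludes.

## 2 Related Works

Kempe et al. [2] formulate influence maximization and its live-edge description. Reverse sampling [3] and sketches [4] summarize cascades in data structures, rather than in smaller networks. Other works shrink the network itself, by removing edges [5], [6] or by merging nodes [7], [8]. Feng et al. [9] preserve undirected two-terminal reliability while reducing the total edge probability to $\tilde O(n)$ for $n$ nodes, and their network may keep all $n$ nodes. To our knowledge, no published result gives a size polynomial in $q$ and $1/\varepsilon$ for all undirected networks.

Reductions to a set of terminals are well studied for electrical networks [10] and for cuts and flows [11], [12], [13]. Independent edges are a restrictive way to represent randomness. For example, Gladkov and Zimin [14] show that bond percolation cannot simulate site percolation. One therefore cannot simply build a gadget for a prescribed distribution.

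Moore and Shannon [15] bound the expected number of pivotal edges among $m$ fair edges by $O(\sqrt m)$; see also [16]. Boppana [17] obtains a smaller exponent for series-parallel networks. We need a smaller exponent for all undirected networks with many terminals, and we prove this estimate in full.

Several of our tools come from earlier work. The exploration argument in Lemma 1 is due to Aizenman, Kesten and Newman [18]. We use it with random ghost nodes, following Hutchcroft [19]. Cerf [20] improves its exponent on lattices by a different method. Induction through random restrictions goes back to Subbotovskaya [21], and Eldan et al. [22] also analyze restrictions through the martingale of conditional means. The first step of Section 4.3 uses Hoeffding's convexity argument [23].

## 3 Problem Definition

*Influence diffusion model.* A network $G$ is a finite multigraph, directed or undirected, in which each edge $e$ is independently *live* with probability $p(e)$ and otherwise *dead*. A node is influenced if a live path leads to it from a seed. Undirected networks describe the IC model with $p(u,v)=p(v,u)$, since a cascade tries each pair at most once. An edge is *fair* if $p(e)=1/2$ and *sure* if $p(e)=1$. The size of a network is its number of nodes plus edges.

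*Designated and immune users.* Fix a set $U$ of $q\ge2$ nodes, and call the other nodes *auxiliary*. A *query* consists of disjoint sets $S,X\subseteq U$ and a node $v\in U\setminus X$. Its value $P_G(S,X,v)$ is the probability of a live path from $S$ to $v$ that avoids the immune set $X$. There are at most $q3^q$ queries.

*Contact pattern.* Let $D$ be the random set of pairs of distinct users in $U$ that are joined by a live path with no interior node in $U$. The pairs are ordered if $G$ is directed. Splitting a path at its designated nodes shows that every query event is an increasing function of $D$.

**Definition 3.1 (Equivalent network).** A network $H$ containing $U$ is *$\varepsilon$-equivalent* to $G$ if $|P_H(S,X,v)-P_G(S,X,v)|\le\varepsilon$ for every query.

Throughout, $0<\varepsilon\le1/2$, and $\log$ has base 2.

**Theorem 1.** *There is an absolute constant $A$ such that the following hold for every undirected network $G$.*

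*(a) For any $M$ events determined by $D$, some undirected network of size at most $(q\log(2M)/\varepsilon)^A$ preserves all their probabilities within $\varepsilon$. In particular, $G$ has an $\varepsilon$-equivalent network of size $(q/\varepsilon)^{O(1)}$.*

*(b) For any $M$ queries with $X=\emptyset$, some undirected network of size at most $q(\log(2M)/\varepsilon)^A$ preserves all their values within $\varepsilon$.*

*Both networks have only fair and sure edges. A randomized algorithm finds them with probability at least $2/3$, in time polynomial in the input length and $1/\varepsilon$. It needs the number $M$, but not the events.*

*Proof.* See Section 4.2. □

**Corollary 1.** *Every undirected $G$ has a replacement $H$ of size $(q/\varepsilon)^{O(1)}$ with the following property. Consider any IMAX query whose targets and immune users lie in $U$, with seeds chosen from the non-immune users of $U$. A $\rho$-approximate answer on $H$ is a $(\rho-2\varepsilon)$-approximate answer on $G$.*

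*Proof.* An $(\varepsilon/q)$-equivalent network preserves every spread within $\varepsilon$. The optimum is at least 1 unless the query is trivial. The returned set has spread at least $\rho(\mathrm{OPT}-\varepsilon)-\varepsilon\ge(\rho-2\varepsilon)\mathrm{OPT}$ in $G$. □

**Corollary 2.** *For every undirected network, the law of $D$ is within total variation distance $\varepsilon$ of its law in a network of fair and sure edges of size at most $(q2^{q^2}/\varepsilon)^A$. Hence an algorithm, given $q$ and $\varepsilon$, can list finitely many attainable laws such that every attainable law is within $\varepsilon$ of one of them.*

*Proof.* Apply Theorem 1(a) to all sets of contact patterns, for which $\log(2M)\le2^{q^2}$. Then enumerate the networks of the stated size. □

In particular, the supremum over all finite undirected networks of any computable 1-Lipschitz function of this law can be computed to any accuracy.

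For $\lambda\in[0,1]$, let $\lambda G$ be $G$ with all probabilities multiplied by $\lambda$.

**Theorem 2.** *Let $G$ be directed and let $0<\eta\le1/2$.*

*(a) Some directed network $H$ with $O(q^7\eta^{-3}\varepsilon^{-4})$ nodes satisfies, for every query,*
$$P_{(1-\eta)G}(S,X,v)-\varepsilon\le P_H(S,X,v)\le P_G(S,X,v)+\varepsilon .$$

*(b) For all $\lambda\in[0,1]$ outside a set of measure at most $\eta$, the network $\lambda G$ has an $\varepsilon$-equivalent network of size $(q/(\varepsilon\eta))^{O(1)}$.*

*Proof.* See Section 4.3. □

## 4 Algorithms

### 4.1 Counting the Edges That Matter

In this subsection all networks are undirected. A *cluster* is a connected component of the live edges. Given a set of marked nodes, an edge is *bridging* if it joins two different clusters that both contain marked nodes. A bridging edge is necessarily dead.

**Theorem 3.** *There are absolute constants $\Gamma$ and $\alpha\in[2/5,1/2)$ such that every network with $m$ edges, all fair, and at most $q$ marked nodes has at most $\Gamma q^{1-\alpha}m^\alpha$ bridging edges in expectation.*

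The plan is to reveal all but a random fraction $r$ of the edges. For a suitable $r$, we show that only $\gamma r^2m$ unrevealed edges need further attention, where $\gamma$ is a small constant. A bound of order $r^2m$ would merely reproduce the exponent $1/2$. The factor $\gamma$ improves it.

#### 4.1.1 Clusters and Ghosts

We may assume that there are no loops or isolated nodes and that exactly $q\ge1$ nodes are marked. Give node $v$ the weight
$$a(v)=\deg(v)+(m/q)\mathbf 1[v\text{ is marked}].$$
The total weight is $3m$. The weight $a(K)$ of a cluster $K$ is at least 1 and at least the number of edges touching $K$.

Give each node $v$ an independent exponential *label* of rate $a(v)$. A node is a *$\lambda$-ghost* if its label is at most $\lambda$. A cluster is *$\lambda$-free* if it contains no $\lambda$-ghost.

We write $\omega\in\{0,1\}^E$ for the edge states. The expectation $\mathbb E_p$ is over the labels and over states that are independently live with probability $p$. Throughout Section 4.1, $p\in[1/4,1/2]$ and the constants in $O(\cdot)$ are absolute. Table 1 lists the remaining notation.

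**TABLE 1. Notation for Section 4.1**

| Symbol | Meaning |
|---|---|
| $K_v$ | the cluster of $v$ |
| $\xi(K)$ | the smallest label in $K$ |
| $g_\lambda(K)$ | the number of edges from $K$ to other clusters containing a $\lambda$-ghost |
| $Z(K)$ | the sum of $\omega_e-p$ over the edges touching $K$ |
| $Y_\lambda(K)$ | $g_\lambda(K)+\lvert Z(K)\rvert+\sqrt{a(K)}$ |

**Lemma 1.** *For every node $v$ and all $\lambda,x>0$,*
$$\mathbb E_p[Y_\lambda(K_v)^i;\ K_v\text{ is }\lambda\text{-free},\ a(K_v)\le x]=O(x^{i/2})\qquad(1\le i\le6),\tag{1}$$
$$\mathbb E_p[Y_\lambda(K_v)^i;\ K_v\text{ is }\lambda\text{-free}]=O(\lambda^{-i/2})\qquad(1\le i\le3).\tag{2}$$

*Proof.* Fix the labels. Explore $K_v$ from $v$, testing every edge that touches it. The tested states are an initial segment of an i.i.d. Bernoulli sequence. If $a(K_v)\le x$, then $|Z(K_v)|$ is at most the largest absolute value of the first $\lfloor x\rfloor$ centered partial sums. By Doob's inequality, this maximum has $i$th moment $O(x^{i/2})$.

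Now explore in another order. First reveal all clusters containing $\lambda$-ghosts. Then, if $v$ has not been found, explore $K_v$. When $K_v$ is $\lambda$-free, the first phase has tested exactly $g_\lambda(K_v)$ of the edges touching it, and all of them are dead. The centered sum of the second phase is thus $Z(K_v)+p\,g_\lambda(K_v)$. It obeys the same moment bound, and subtraction gives (1).

The probability that $K_v$ is $\lambda$-free and has weight above $y$ is at most $e^{-\lambda y}$. Split (2) into the range $a(K_v)\le1/\lambda$ and the ranges $2^{j-1}/\lambda<a(K_v)\le2^j/\lambda$ for $j\ge1$. By (1) and Cauchy–Schwarz, the total is
$$O\Big(\lambda^{-i/2}\Big(1+\sum_{j\ge1}2^{ij/2}e^{-2^{j-2}}\Big)\Big)=O(\lambda^{-i/2}).\qquad\square$$

Given $\omega$, the label $\xi(K)$ has density $a(K)e^{-\lambda a(K)}$. So for any $\varphi(K,\lambda)\ge0$ that does not depend on the labels inside $K$,
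$$\mathbb E_p\sum_K\varphi(K,\xi(K))=\sum_va(v)\int_0^\infty\mathbb E_p[\varphi(K_v,\lambda);\ K_v\text{ is }\lambda\text{-free}]\,d\lambda.\tag{3}$$
Together with (2), this gives, for $h>0$,
$$\mathbb E_p\sum_{K\ h\text{-free}}Y_{\xi(K)}(K)^3=O\Big(m\int_h^\infty\lambda^{-3/2}d\lambda\Big)=O(m/\sqrt h).\tag{4}$$

An *$h$-link* is an edge joining two different clusters that both contain $h$-ghosts. The next lemma finds a scale with unusually few links.

**Lemma 2.** *For every $\gamma\in(0,1/8]$ there is $h_0>0$, depending only on $\gamma$, with the following property. For every network there is $h\in[h_0,1]$ such that, with $r=\gamma\sqrt h$ and $p=(1-r)/2$, the expected number of $h$-links is at most $\gamma rm$.*

*Proof.* Let $\delta\in(0,1)$ and an integer $J$ be chosen below. For $h=1,\delta^2,\dots,\delta^{2J-2}$, the intervals $(\delta/h,\,1/(\delta h)]$ are disjoint. Let $\theta_p(v)$ be the probability that $a(K_v)$ lies in the interval for $h$. By averaging, some such $h$ satisfies
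$$\sum_va(v)\theta_{1/2}(v)\le3m/J.\tag{5}$$

Fix this $h$. The event defining $\theta_p(v)$ is determined by the first $\lfloor1/(\delta h)\rfloor$ bits of the exploration. For one bit, the likelihood ratio of $p$ to $1/2$ has second moment $1+r^2$. Since $r^2\le h$, Cauchy–Schwarz gives
$$\theta_p(v)\le e^{1/(2\delta)}\theta_{1/2}(v)^{1/2}.\tag{6}$$

The number of $h$-links is the sum of $g_{\xi(K)}(K)$ over the clusters with $\xi(K)\le h$. We evaluate it by (3), separating weights below, inside and above the interval. By Lemma 1 and Cauchy–Schwarz, the integrand for $v$ is
$$O\Big(\sqrt{\delta/h}+\lambda^{-1/2}\theta_p(v)^{1/2}+\lambda^{-1/2}e^{-\lambda/(2\delta h)}\Big).$$
Its integral over $(0,h]$ is $O\big(\sqrt h(\sqrt\delta+\theta_p(v)^{1/2})\big)$. By (5), (6) and concavity, the expected number of links is
$$O\Big(m\sqrt h\,\big(\sqrt\delta+e^{1/(4\delta)}J^{-1/4}\big)\Big).$$
Choose $\delta$, and then $J$, so that this is at most $\gamma^2m\sqrt h=\gamma rm$. Put $h_0=\delta^{2J}$. □

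#### 4.1.2 Fragile Links

Fix $h\in(0,1]$, and call an $h$-link simply a link. Killing live edges can destroy a link only by separating one of its endpoints from all $h$-ghosts. We show that few links are easily destroyed.

For a link $e$, let $\beta(e)$ be the number of live edges whose individual removal destroys it. Put $\beta(e)=0$ for other edges.

**Lemma 3.** $\mathbb E_p\sum_e\beta(e)^2=O(m/\sqrt h)$.

*Proof.* Add a new node $o$ and identify all $h$-ghosts with it. The resulting clusters are the cluster of $o$ and the $h$-free clusters. Let $\kappa$ be the number of $h$-free clusters. An ordered triple of distinct dead edges is a *triangle* if it joins three of these clusters in a cycle. It is *parallel* if all three edges join the same two different clusters. Let $N_\triangle$ and $N_\parallel$ count these triples.

Suppose that two distinct edges $f,f'$ are counted by $\beta(e)$. We claim that killing both makes $(e,f,f')$ a triangle.

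- If they lie on opposite sides of $e$, each cuts off an $h$-free cluster containing one endpoint of $e$. These two clusters and the cluster of $o$ form the cycle.
- If they lie on the same side, both lie on every live path from that endpoint to a ghost. They split its cluster into three consecutive parts, and only the last contains ghosts. The first two parts and the cluster of $o$ form the cycle.

For a fixed triple, this change is injective. It does not decrease the probability of the configuration, because $p\le1/2$. Hence
$$\mathbb E_p\sum_e\beta(e)(\beta(e)-1)\le\mathbb E_pN_\triangle.\tag{7}$$

Consider the third mixed difference of $\kappa$ with respect to three dead edges. It is $1$ for a triangle and $-1$ for a parallel triple. In every other case it is $0$, since the effect of one of the edges does not depend on the other two. Therefore
$$(1-p)^3\frac{d^3}{dp^3}\mathbb E_p\kappa=\mathbb E_pN_\triangle-\mathbb E_pN_\parallel.\tag{8}$$

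Charge each parallel triple to the one of its two clusters with the larger minimum label. That cluster is $h$-free, so $N_\parallel\le\sum_{K\ h\text{-free}}g_{\xi(K)}(K)^3$. By (4), $\mathbb E_pN_\parallel=O(m/\sqrt h)$.

To bound the derivative, write
$$\mathbb E_p\kappa=\sum_K e^{-ha(K)}p^i(1-p)^j.$$
The sum is over possible clusters together with their live edges, and $i,j$ count the live and dead edges touching $K$. The logarithm of a term has first derivative $Z(K)/(p(1-p))$. Its second and third derivatives are $O(a(K))$. So the third derivative of the term is the term itself times $O\big((|Z(K)|+\sqrt{a(K)})^3\big)$. By (4), the left side of (8) is $O(m/\sqrt h)$.

Thus $\mathbb E_pN_\triangle=O(m/\sqrt h)$. The lemma follows from (7) and $\beta^2\le2\beta(\beta-1)+1$. □

Let $\omega^s$ be obtained from $\omega$ by killing each live edge independently with probability $s$. A link is *$s$-fragile* if, given $\omega$ and the labels, it is destroyed in $\omega^s$ with probability above $1/2$. If an $s$-fragile link survives the killing of some edges, it is still $s$-fragile.

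**Lemma 4.** *For $p\in[3/8,1/2]$ and $0<s\le1/4$, the expected number of $s$-fragile links is $O(s^2m/\sqrt h)$.*

*Proof.* Fix $\omega$, the labels and a link $e$. Write $\beta_z(e)$ for the value of $\beta(e)$ in $\omega^z$. By Russo's formula, the probability that $e$ is destroyed in $\omega^z$ has derivative $\mathbb E\beta_z(e)/(1-z)$.

If $e$ is $s$-fragile, it follows that $\int_0^s\mathbb E\beta_z(e)\,dz\ge3/8$. Cauchy–Schwarz then gives $\int_0^s\mathbb E\beta_z(e)^2dz\ge1/(8s)$. The expected number of fragile links is therefore at most
$$8s\int_0^s\mathbb E_{p(1-z)}\sum_e\beta(e)^2\,dz.$$
Since $p(1-z)\ge1/4$, Lemma 3 completes the proof. □

#### 4.1.3 Proof of Theorem 3

We choose $\gamma\in(0,1/8]$ and $\alpha\in[2/5,1/2)$ at the end. Let $N$ denote the expected number of bridging edges. Fix an integer $m_*$. Let $\Gamma_*$ be the supremum of $N/(q^{1-\alpha}m^\alpha)$ over all marked networks with $1\le m\le m_*$. It is finite, because $N\le m$. We bound it independently of $m_*$.

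If $m/q<2/h_0$, the ratio is at most $2/h_0$. Suppose instead that $m/q\ge2/h_0$, and take $h,r$ from Lemma 2. Each marked node is an $h$-ghost with probability at least $1-e^{-2}$. So, given $\omega$, each bridging edge is a link with probability at least $1/2$.

Define the *scale* of a link as the largest $w\in\{r,r/2,r/4,\dots\}$ for which it is not $w$-fragile. It exists because the probability of destruction tends to zero with $w$. Let $N_w$ be the expected number of bridging links of scale $w$. Then $N\le2\sum_wN_w$.

Fix $w$. Let $F$ contain each edge independently with probability $w$, and let $\omega_0$ be $\omega$ with all edges of $F$ killed. The edges of $\omega_0$ are independently live with probability $(1-w)/2$. Define
$$\mathcal A=\begin{cases}\text{the links of }\omega_0,&w=r,\\ \text{the }2w\text{-fragile links of }\omega_0,&w<r,\end{cases}\qquad F'=F\cap\mathcal A.$$
Lemmas 2 and 4 give $\mathbb E|\mathcal A|=O(\gamma w^2m/r)$ in both cases. Given $\omega_0$ and the labels, each dead edge of $\omega_0$ lies in $F$ with probability $2w/(1+w)$. Hence
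$$\mathbb E|F'|=O(\gamma w^3m/r).\tag{9}$$

Let $B$ be the number of bridging edges of $\omega$ that lie in $F'$. We bound its expectation from both sides.

For the lower bound, fix $\omega$ and the labels, and take a bridging link of scale $w$. It remains a link in $\omega_0$ with probability at least $1/2$. It then belongs to $\mathcal A$, since for $w<r$ it was already $2w$-fragile. As it is dead in $\omega$, its own membership in $F$ is independent of $\omega_0$. Thus $\mathbb EB\ge wN_w/2$.

For the upper bound, note that $F'$ is determined by $F$, the labels and the states outside $F$. Condition on these and on the states in $F\setminus F'$. The edges of $F'$ are still independent and fair. Contract the other live edges and delete the other dead edges. This leaves a network with $|F'|$ edges and at most $q$ marked nodes. By the definition of $\Gamma_*$ and concavity, $\mathbb EB\le\Gamma_*q^{1-\alpha}(\mathbb E|F'|)^\alpha$.

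Combine the two bounds with (9), and sum over $w=2^{-j}r$. Since $3\alpha-1\ge1/5$,
$$\frac{N}{q^{1-\alpha}m^\alpha}\le O\Big(\Gamma_*\gamma^\alpha r^{2\alpha-1}\sum_{j\ge0}2^{-j(3\alpha-1)}\Big)\le C_1\gamma^{2/5}r^{2\alpha-1}\Gamma_*,$$
where $C_1$ is absolute.

Choose $\gamma$ with $C_1\gamma^{2/5}\le1/4$. This fixes $h_0$, and $r\ge\gamma\sqrt{h_0}$. Then choose $\alpha<1/2$ so close to $1/2$ that $(\gamma\sqrt{h_0})^{2\alpha-1}\le2$. The ratio is now at most $\Gamma_*/2$.

We have shown that $\Gamma_*\le\max\{2/h_0,\Gamma_*/2\}$. Hence $\Gamma_*\le2/h_0$ for every $m_*$. □

### 4.2 Reducing an Undirected Network

We use two elementary operations.

*Making edges fair.* Round all probabilities to multiples of $2^{-b}$, where $b=\lceil\log(2|E|/\varepsilon)\rceil$. This changes the probability of any event by at most $\varepsilon/2$. Then realize each probability $p\notin\{0,1\}$ recursively. For $p<1/2$, put a fair edge in series with a gadget for $2p$. For $p\ge1/2$, put a fair edge in parallel with a gadget for $2p-1$. Each original edge needs at most $b$ fair edges.

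*Bypassing.* Suppose that all but $L$ edges are sure. Keep these $L$ edges, their endpoints and $U$. Discard everything else, and add a sure edge between two kept nodes whenever they were joined by a sure path with no kept interior node. For every state of the $L$ edges, $D$ is unchanged. The result has at most $q+2L$ nodes. This operation also applies to directed networks.

An edge is *pivotal* for an event if changing its state changes whether the event occurs. We define the *score* $s(e)$ of a fair edge in the current network as follows.

- For part (a), it is the sum, over pairs $\{u,v\}\subseteq U$, of the probability that $e$ is pivotal for $\{u,v\}\in D$.
- For part (b), it is the probability that $e$ is bridging given that it is dead, with $U$ marked.

**Algorithm 1.** Reduce$(G,U,L)$

1. Make all edges fair or sure.
2. **While** the number $j$ of fair edges exceeds $L$:
   - Choose $e$ uniformly among the $\lceil j/2\rceil$ fair edges of lowest score.
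   - With probability $1/2$ make $e$ sure, and otherwise delete it.
3. Bypass, and return the resulting network.

**Proof of Theorem 1.** Consider one of the $M$ events. Its probability in the current network is a martingale. Deciding $e$ changes it by at most the probability $I_e$ that $e$ is pivotal for the event. In both parts, $I_e\le s(e)$.

Put $c=1-2\alpha>0$. By conditioning on the other edges, Theorem 3 also bounds the expected number of bridging edges within any fixed set of fair edges. In particular, for a connection event between two nodes, any $i$ fair edges have total pivotal probability $O(i^\alpha)$.

*Part (a).* The event $\{u,v\}\in D$ is a connection event in the network with $U\setminus\{u,v\}$ removed. Hence $\sum_es(e)=O(q^2j^\alpha)$. Every edge in the lower half has at most twice the average score, which is $O(q^2j^{\alpha-1})$. Since $\sum_{j>L}j^{2\alpha-2}=O(L^{-c})$, both the largest step and the sum of conditional variances are $O(\Lambda)$, where
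$$\Lambda=q^4L^{-c}.$$

*Part (b).* Take $L\ge q$. By Theorem 3, every edge in the lower half has score $O((q/j)^{1-\alpha})$. After the seeds are identified with one node, the query is a connection event between two nodes. So the $i$th largest of the numbers $I_e$ is $O(i^{\alpha-1})$. Summing over the lower half,
$$\sum_eI_e^2=O\Big(\sum_{i\ge1}\min\{(q/j)^{2-2\alpha},\,i^{2\alpha-2}\}\Big)=O((q/j)^c).$$
Because $e$ is chosen uniformly, this step has conditional variance $O(j^{-1}(q/j)^c)$. Summing over $j>L$, both the largest step and the sum of conditional variances are $O(\Lambda)$, now with
$$\Lambda=(q/L)^c.$$

*Concentration.* We use Freedman's inequality [24]. If a martingale has steps of absolute value at most $R$ and total conditional variance at most $W$, it moves by at least $x$ with probability at most $2\exp(-x^2/(2W+2Rx))$.

So each event's probability moves by more than $\varepsilon/2$ with probability at most $2\exp(-\Omega(\varepsilon^2/\Lambda))$. For a large absolute constant $C$, choose
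$$L=\big\lceil(Cq^4\varepsilon^{-2}\log(2M))^{1/c}\big\rceil\ \text{ in (a)},\qquad L=\big\lceil q(C\varepsilon^{-2}\log(2M))^{1/c}\big\rceil\ \text{ in (b)}.$$
With probability at least $9/10$, all $M$ probabilities are then preserved within $\varepsilon$, including the rounding error.

*Size.* Bypassing leaves size $O((q+L)^2)$, which proves the bound in (a). In (b) only connectivity matters. We therefore keep just a spanning forest of the sure edges, which leaves size $O(q+L)$.

*Running time.* In each round, estimate every score within $1/j$ by fresh simulations. Polynomially many simulations make all estimates accurate with probability at least $9/10$. With accurate estimates, the score bounds above increase by at most $2/j$, which changes only the constants. Apply the concentration argument to the martingale stopped just before the first inaccurate round. The algorithm succeeds with probability at least $4/5$. □

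### 4.3 Reducing a Directed Network

Theorem 3 is not available for directed networks. Instead, we use the scaling to create a drift that dominates the fluctuations.

**Proof of Theorem 2.** *Part (a).* For a vector $x$ of edge probabilities, let $\Phi(x)$ be the value of a query, and let $d(x)=\mathbb E_x|D|$. Both functions are multilinear and increasing. Since the query is an increasing function of $D$, we have $0\le\partial_e\Phi\le\partial_ed$. Put $\zeta=\eta/3$.

*Removing tiny probabilities.* Draw $R$ independent live-edge graphs, and let $\hat p(e)$ be the fraction that contain $e$. Given $\hat p$, each sample has independent edges with probabilities $\hat p$. So for any multilinear $f$ with values in $[0,1]$, the number $f(\hat p)$ is the conditional expectation of the sample mean of $f$. Jensen's inequality and Hoeffding's lemma give
$$\Pr[|f(\hat p)-f(p)|>\varepsilon/2]\le2e^{-R\varepsilon^2/2}.$$
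Apply this to $\Phi(x)$ and $\Phi((1-\eta)x)$ for all queries. With $R=O(q/\varepsilon^2)$, some $\hat p$ preserves all these values within $\varepsilon/2$. Fix it, and delete the edges with $\hat p(e)=0$.

*Deciding edges.* Maintain two vectors, initially $y=(1-\zeta)\hat p$ and $z=(1-\zeta)^3\hat p$. To decide $e$, draw a bit $B$ of mean $\mu=(1-\zeta)^2\hat p(e)$ and set $y_e=z_e=B$.

For $x\in\{y,z\}$, every undecided edge satisfies $x_e(1-x_e)\ge\zeta/(2R)$. Bessel's inequality gives
$$\sum_ex_e(1-x_e)(\partial_ed(x))^2\le\operatorname{Var}_x|D|\le q^4.$$
Let $\delta>0$. As long as more than $L=4Rq^4/(\zeta\delta^2)$ edges are undecided, one of them has both $\partial_ed(y)\le\delta$ and $\partial_ed(z)\le\delta$. Decide such an edge, and repeat.

Put $t=\zeta/\delta$. We claim that $e^{t\Phi(y)}$ and $e^{-t\Phi(z)}$ are supermartingales. A step multiplies them by $e^{\theta(B-y_e)}$ and $e^{-\theta'(B-z_e)}$, respectively, where $\theta,\theta'\in[0,\zeta]$ are known before the step. We have
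$$\mathbb Ee^{\theta(B-y_e)}\le\exp\big(\mu(e^\theta-1)-\theta\mu/(1-\zeta)\big)\le1,$$
$$\mathbb Ee^{-\theta'(B-z_e)}\le\exp\big(-\mu(1-e^{-\theta'})+\theta'\mu(1-\zeta)\big)\le1.$$
The last steps use $e^\theta-1\le\theta/(1-\theta)$ and $1-e^{-\theta'}\ge\theta'(1-\theta')$. This proves the claim.

By Markov's inequality, $\Phi(y)$ ends more than $\varepsilon/2$ above its initial value with probability at most $e^{-t\varepsilon/2}$. The same bound holds for $\Phi(z)$ ending more than $\varepsilon/2$ below its initial value. Take $\delta=\zeta\varepsilon/(Cq)$ with $C$ large. A union bound then gives an outcome in which, for all queries,
$$\Phi((1-\eta)p)-\varepsilon\le\Phi(z)\le\Phi(y)\le\Phi(p)+\varepsilon.$$
Use the final probabilities $y$, and bypass. The number of nodes is $O(q+L)=O(q^7\eta^{-3}\varepsilon^{-4})$.

*Part (b).* Put $\eta'=\varepsilon\eta/(2q^2)$. The function $\lambda\mapsto d(\lambda p)$ is increasing with values in $[0,q^2]$, and $(1-\eta')\lambda\ge\lambda-\eta'$. Hence
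$$\int_0^1\big(d(\lambda p)-d((1-\eta')\lambda p)\big)\,d\lambda\le\eta'q^2.$$
Outside a set of measure $\eta$, the integrand is at most $\varepsilon/2$. Under the monotone coupling, the integrand bounds the probability that the two contact patterns differ. For these $\lambda$, apply part (a) to $\lambda G$ with parameters $\eta'$ and $\varepsilon/2$. □

## 5 Lower Bounds

*Auxiliary nodes are necessary.* Consider an undirected network on three users with no other nodes. The product of the three isolation probabilities equals the square of the probability that all three users are separated. For a star with three fair edges and designated leaves, the corresponding numbers are $(5/8)^3$ and $(1/2)^2$, which differ. All these probabilities are affine functions of the query values. So for small $\varepsilon$, the star has no undirected $\varepsilon$-equivalent network on $U$ alone.

*Nearly linear size cannot serve all seed sets.* The dependence on $M$ in Theorem 1(b) cannot be removed.

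**Theorem 4.** *For even $q$ and $\varepsilon=1/250$, some undirected network on $q$ designated users requires $\Omega(q^2/\log q)$ edges in every network that preserves all queries with $X=\emptyset$ within $\varepsilon$.*

*Proof.* Let $n=q/2$. The Gilbert–Varshamov bound gives $2^{\Omega(n^2)}$ bipartite graphs on $n+n$ nodes, any two of which differ in at least $n^2/4$ edges. Give each edge probability $1/(10n)$.

Take two of these graphs. In a suitable order, some node $v$ has a set $S$ of at least $n/8$ neighbors in the first graph that are not its neighbors in the second. The query $(S,\emptyset,v)$ has value at least $1-e^{-1/80}>0.0124$ in the first graph. In the second it needs a path of length at least 3, so its value is at most $\sum_{\ell\ge3}10^{-\ell}<0.0012$.

Suppose that every graph in the family has a replacement with at most $L$ edges. Round the probabilities of each replacement to multiples of $1/(1000L)$. Its total error is then at most $0.005$, so no rounded network serves two graphs. Ignoring isolated auxiliary nodes, there are $2^{O(L\log(qL))}$ rounded networks. Hence $L=\Omega(q^2/\log q)$. □

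## 6 Conclusions

In an undirected IC network, the effect of arbitrarily many outsiders on $q$ designated users can be reproduced by polynomially many auxiliary nodes, with additive error $\varepsilon$ on every query inside the designated set. Theorem 4 shows that a nearly quadratic number of edges can be necessary. Our upper exponent is very large, and we do not claim that the proved size is practical.

Three questions remain. The first is whether polynomial size suffices for every directed network without scaling. The second is whether the total variation guarantee of Corollary 2 is possible with size polynomial in $q$. The third is to find the best exponent in Theorem 1.
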